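# The Cubic Law of Global Drift in Multi-Scan Registration of Generic Smooth Surfaces

Claude

*Autonomous unpublished manuscript*

A surface assembled from many small depth scans can be accurate in every detail and still be bent as a whole. We determine the size and distribution of this global drift when poses and correspondences are unknown and depths carry independent Gaussian noise. For $n$ depth samples of noise level $\sigma$, taken in scans of radius $r$, the governing quantity is $\delta=\sigma/(r^3\sqrt n)$. Near any smooth surface whose principal curvatures are somewhere functionally independent, every algorithm has worst-case drift of order at least $\min(1,\delta)$, even with adaptive view planning. We then consider generic closed surfaces and well-spread scans, in a regime where $\delta$ vanishes polynomially in $r$ and the number of scans is suitably bounded. Given an initial guess with polynomially small error, simultaneous registration and reconstruction with a band-limited latent surface attains the bound. Its error, divided by $\delta$, converges in law to an explicit Gaussian field. No algorithm has a better local worst-case distribution of drift, and the inverse Hessian gives an asymptotically exact confidence bound. The initial guess is unnecessary if single scans resolve third derivatives and a compact class of nondegenerate surfaces containing the object is known.

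CCS Concepts: • **Computing methodologies** → **Shape analysis**; • **Mathematics of computing** → **Nonparametric statistics**.

Additional Key Words and Phrases: multi-scan registration, global drift, uncertainty quantification, minimax bounds

## 1 INTRODUCTION

Scanning an object with a small field of view produces many depth maps that must be placed in a common frame. Small placement errors accumulate into a smooth deformation of the model, called global drift. Drift leaves almost no trace in the local residuals, so it is hard to detect without a reference model.

Huang et al. [2020] proposed to predict drift from the inverse Hessian of the registration objective. They visualized its leading eigenvectors, used it for view planning, and found experimentally that simultaneous registration and reconstruction (or SRAR) outperforms joint pairwise registration. Their analysis fixes the correspondences, and its error bound depends on the condition number of the Hessian, which diverges as scans shrink. Three basic questions remain. How much drift is unavoidable? Does SRAR achieve that amount? Does the inverse Hessian describe the actual error when correspondences are unknown and the number of scans grows?

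In this paper, we answer these questions for small scans of generic smooth surfaces under Gaussian depth noise. The starting point is a coincidence of dimensions: a rigid motion has six parameters, and so does a quadratic polynomial in two variables. At a typical point, a change of pose can therefore cancel any small change in the depth, slope *and curvature* of a scan. Only the cubic term reveals a deformation, and that term has size $r^3$. Consequently, with the total number of samples fixed, halving the scan radius multiplies the drift by eight.

Two obstacles separate this observation from an exact result. First, the dimension count degenerates along curves that are present on every generic closed surface. We handle them with a Korn-type inequality. Second, the number of unknown poses grows, and the error of an individual pose can exceed the drift. We handle this by using the fitted quadratic of each scan as its pose coordinate.

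Our contributions are as follows.

- We prove a lower bound of order $\min(1,\sigma/(r^3\sqrt n))$ for all algorithms and view planners, near any surface whose principal curvatures are somewhere independent (Theorem 1).
- For generic surfaces, under the sampling conditions of Section 5.1 and given an initial guess, we find the limit law of a band-limited form of SRAR. Its inverse Hessian gives confidence bounds with asymptotically exact coverage (Theorem 2).
- We remove the initial guess when single scans resolve third derivatives and a suitable compact class of surfaces is known (Theorem 3).
- Under the same sampling conditions, we show that the limit law is locally minimax, including its constant (Theorem 4).

## 2 RELATED WORKS

We restrict the discussion to work on registration error and to the ideas that our proofs borrow.

### 2.1 Multi-Scan Registration

Point-to-plane alignment goes back to [Chen and Medioni 1992]. SRAR aligns all scans with a latent surface that is optimized together with the poses [Huang et al. 2007; Huang and Anguelov 2010]. Stability results for patch registration [Chaudhury et al. 2015; Kohli et al. 2023] assume that the points shared by different patches are known. Our scans have no labeled points, so they can slide along the surface.

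### 2.2 Uncertainty Analysis

Censi [2007] gave a closed-form covariance for pairwise registration. Bonnabel et al. [2016] showed that the point-to-plane Hessian remains valid under rematching for one pair of scans. Tasdizen and Whitaker [2003] derived Cramér–Rao bounds for surface reconstruction from range images. The closest work is [Huang et al. 2020], whose covariance formula we adopt. To our knowledge, no earlier work gives the minimax rate or the limit law of drift for correspondence-free multi-scan registration. Our lower bounds use the classical two-point and local asymptotic minimax methods [van der Vaart 1998].

### 2.3 Error Accumulation

Scaling laws and information bounds are known for estimation from relative measurements on graphs [Abbe et al. 2018; Barooah and Hespanha 2009; Boumal et al. 2014]. Noise propagation has also been studied in optical subaperture stitching [Smith et al. 2013]. In the graph models, the accuracy of each relative measurement is an input. Here it is determined by the unknown surface, and it degenerates as $r\to0$.

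### 2.4 Slippage and Signatures

Gelfand and Guibas [2004] used the normal components of rigid motions to detect patches that can slide. We use the jets of the same functions. Describing a surface by relations among its differential invariants is Cartan's idea [Olver 1995], brought to vision by Calabi et al. [1998]. Theorem 3 rests on a quantitative form of that argument. Hessian eigenmaps [Donoho and Grimes 2003] offer a flat analogue of our energy: removing local affine fits leaves second derivatives.

## 3 OVERVIEW

Section 4 defines the scan model and states the general lower bound. Section 5 constructs the Gaussian field that describes drift. Section 6 shows that the error of SRAR converges to this field, and Section 7 shows that this is optimal. Appendices A to D contain the corresponding proofs.

## 4 A LOWER BOUND ON GLOBAL DRIFT

We describe the data in Section 4.1 and the mechanism behind drift in Section 4.2.

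### 4.1 Scan Model

A *surface* is a closed, connected, $C^\infty$ embedded surface $M\subset\mathbb R^3$ with outward unit normal $\nu$. For a small function $\psi$, write $M^\psi=\{p+\psi(p)\nu(p):p\in M\}$.

A pose $g\in SE(3)$ maps camera coordinates in $\mathbb R^2\times\mathbb R$ to world coordinates. Distances between poses refer to a left-invariant metric. We call $g$ a *view* of $M$ if $g^{-1}M$ meets the vertical axis at a height in $(-h_0,h_0)$, with normal at an angle less than $\pi/3$ to the axis. The constant $h_0$ is small enough to make this intersection unique. Near it, $g^{-1}M$ is the graph of a *depth map* $f_{M,g}$. The corresponding point of $M$ is the *foot point* $p(g)$.

The scanner has pixels $u_1,\dots,u_m$ in the unit disc, scaled by $r$. From $N$ unknown views it records

$$Y_{ij}=f_{M,g_i}(ru_j)+\sigma z_{ij},\qquad 1\le i\le N,\quad 1\le j\le m,\tag{1}$$

where the $z_{ij}$ are independent standard Gaussians. The pixels, $r$ and $\sigma$ are known. Put

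$$n=Nm,\qquad \varepsilon=\frac{\sigma}{r^3\sqrt m},\qquad \delta=\frac{\sigma}{r^3\sqrt n}=\frac{\varepsilon}{\sqrt N}.$$

An *algorithm* is a possibly randomized map from the data to a nonempty compact set $\hat M$. Its *drift* is the Hausdorff distance after the best rigid alignment:

$$d(\hat M,M)=\min_{g\in SE(3)}d_H(g\hat M,M).$$

### 4.2 Rigid Modes

Regard $\xi\in\mathfrak{se}(3)$ as a vector field, and let $k_\xi=\langle\xi,\nu\rangle$ on $M$. These functions form the space $\mathcal K=\mathcal K(M)$ of *rigid modes*. Write $j^2\varphi=(\varphi,\nabla\varphi,\nabla^2\varphi)$, and define the $6\times6$ matrix $A(p)$ by

$$A(p)\xi=j^2k_\xi(p).$$

With $\kappa_1,\kappa_2$ the principal curvatures, define the smooth function $J$ by

$$d(\kappa_1+\kappa_2)\wedge d(\kappa_1\kappa_2)=J\,d\mathrm{area}.$$

**Proposition 1.** *(i) In oriented orthonormal frames, $\det A=cJ$ for a constant $c\ne0$. At every point, the rigid modes realize all 1-jets.*

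*(ii) Let $f=f_{M,g}$, $X_g(x)=g(x,f(x))$ and $\omega=\sqrt{1+|\nabla f|^2}$. Then*

$$\frac{d}{dt}\Big|_{t=0}f_{M^{t\varphi},\,\exp(t\xi)g}=\omega\cdot(\varphi-k_\xi)\circ X_g.\tag{2}$$

Thus the map from a pose to the 2-jet of its depth map has Jacobian comparable to $|J(p(g))|$. Wherever $J\ne0$, a change of pose can hide a deformation to second order.

**Theorem 1.** *Let $M$ be a surface with $J\not\equiv0$, and let $\mathcal V$ be a compact set of views. There are a smooth function $\varphi$ and constants $c,C,r_0>0$ with the following property. Take any $r\le r_0$, any $N$, $\sigma$ and pixels, and any $g_i\in\mathcal V$. Put $t=c\min(1,\delta)$. Then there are poses $g_i'$ within $Ct$ of $g_i$ such that every algorithm has drift at least $ct$, with probability at least $1/3$, on one of the inputs $(M,(g_i))$ and $(M^{t\varphi},(g_i'))$.*

*The same holds if each $g_i$ is chosen after seeing the earlier scans, with $g_i'$ the pose actually realized on the second input.*

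**Remark 1.** The positioning errors here are arbitrary and may be correlated. Markers and unbiased external tracking supply information outside model (1).

## 5 THE DRIFT FIELD

We state the assumptions for the exact results in Section 5.1 and construct the limit in Section 5.2.

### 5.1 Generic Surfaces and Sampling Conditions

A *frame* of $M$ is a view with origin on $M$ and axis $\nu$. Its depth map has the expansion $f_2+f_3+\cdots$ in homogeneous polynomials, and its *signature* is $S=(f_2,f_3)\in\mathbb R^7$.

**Definition 1.** *A surface is generic if the following hold.*

- **(G1)** *$dJ\neq0$ on $Z=\{J=0\}$.*
- **(G2)** *For $\xi\ne0$, the 3-jet of $k_\xi$ is nowhere the cube of a linear form (the zero form included).*
- **(G3)** *Distinct frames have distinct signatures.*

**Proposition 2.** *Generic surfaces form a residual, hence dense, set in the $C^\infty$ topology.*

The set $Z$ is never empty, since $\int_MJ=0$ by Stokes' theorem.

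A sequence of surfaces is *$r^\beta$-close* to $M$ if it has the form $M^{\psi_r}$ with $\|\psi_r\|_{C^k}=O(r^\beta)$ for every $k$. We now let $r\to0$. The scanned surface, poses, pixels, $N$ and $\sigma$ may all depend on $r$. For a fixed, arbitrarily small $\gamma\in(0,1]$, assume:

- **(A1)** The scanned surface $M_r$ is $r^\gamma$-close to a fixed generic surface $M$.
- **(A2)** The poses lie in a fixed compact set of views of $M$. Their empirical measure is within Wasserstein-1 distance $O(r^\gamma)$ of a fixed measure $\mu$. Under $\mu$, the foot point has a density bounded above and away from zero.
- **(A3)** The empirical measure of the pixels converges weakly to a measure $\pi$ on whose support no nonzero polynomial of degree at most three vanishes identically.
- **(A4)** $N=O(r^{\gamma-4})$, $\ \delta\ge r^{1/\gamma}$, and $\delta\max(1,Nr^2)=O(r^\gamma)$.

For example, suppose $N\asymp r^{-2}$, so that the total scanned area is comparable to the area of the object. Then (A4) allows $\delta$ to be any fixed positive power of $r$.

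### 5.2 Drift Energy

For $p\notin Z$, let $\xi_\varphi(p)=A(p)^{-1}j^2\varphi(p)$. This is the infinitesimal rigid motion that matches $\varphi$ to second order at $p$. What remains is the symmetric cubic tensor

$$P\varphi(p)=\nabla^3(\varphi-k_\xi)(p)\big|_{\xi=\xi_\varphi(p)}.$$

The operator $P$ has order three, with coefficients that are singular on $Z$. For a view $g$, define the cubic polynomial

$$B_gP\varphi(u)=\tfrac16\,\omega(0)\,P\varphi(p(g))[v,v,v],\qquad v=dX_g(0)u.$$

When $\xi=\xi_\varphi(p(g))$, the right side of (2) equals $B_gP\varphi(x)+O(|x|^4)$.

Let $\Pi^\perp$ be the projection in $L^2(\pi)$ onto the orthogonal complement of the polynomials of degree at most two. The *drift energy* is

$$E(\varphi)=\int\big\|\Pi^\perp B_gP\varphi\big\|_{L^2(\pi)}^2\,d\mu(g).\tag{3}$$

Let $E_\eta$ be the same integral restricted to $|J(p(g))|>\eta$. By (A2) and (A3), $E_\eta(\varphi)\asymp\int_{|J|>\eta}|P\varphi|^2$. Set

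$$\mathcal D=\{\varphi\in H^3(M):E(\varphi)<\infty\},\qquad\mathcal D_0=\mathcal D\cap\mathcal K^\perp.$$

Unmarked norms and orthogonality on a surface refer to $L^2$.

**Proposition 3.** *Let $M$ be generic.*

*(i) Uniformly for small $\eta\ge0$ and $\varphi\in H^3$,*

$$\int_{|J|>\eta}|\nabla^3\varphi|^2\le C\big(E_\eta(\varphi)+\|\varphi\|_{H^2}^2\big).\tag{4}$$

*(ii) $\mathcal D$ is closed in $H^3$, and its smooth elements are dense in it. For those elements, $\xi_\varphi$ and $P\varphi$ extend smoothly across $Z$.*

*(iii) On $\mathcal D_0$, we have $E(\varphi)\asymp\|\varphi\|_{H^3}^2$.*

**Definition 2.** *The drift field is $\Phi=\sum_kz_k\varphi_k$, where $(\varphi_k)$ is an $E$-orthonormal basis of $\mathcal D_0$ and the $z_k$ are independent standard Gaussians. Put*

$$\|\varphi\|_*=\min_{k\in\mathcal K}\|\varphi-k\|_\infty,\qquad F(t)=\Pr(\|\Phi\|_*\le t).$$

**Corollary 1.** *The series converges almost surely in $C(M)$, and $F$ is continuous with $F(0)=0$. The $k$-th largest eigenvalue of the covariance of $\Phi$ is of order $k^{-3}$.*

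**Remark 2.** The first $k$ eigenvectors therefore carry all but a fraction of order $k^{-2}$ of the variance. For the surface component of the error, this supports the use of a few leading eigenvectors in [Huang et al. 2020].

## 6 SIMULTANEOUS REGISTRATION AND RECONSTRUCTION

We give the estimator in Section 6.1 and its limit law in Section 6.2. Section 6.3 removes the initial guess.

### 6.1 Formulation

Fix $\beta\in(0,\gamma]$. An initial guess $(\tilde M,(\tilde g_i))$ is *$r^\beta$-accurate* if it is independent of the noise and, after one common rigid motion, $\tilde M$ is $r^\beta$-close to $M$ and $\max_i\operatorname{dist}(\tilde g_i,g_i)=O(r^\beta)$. Its error may be far larger than both $\delta$ and the scan radius.

Algorithm 1 follows SRAR, with a band-limited latent surface in place of planar surfels. Residuals are evaluated at the current poses, so no correspondences are fixed.

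---

**ALGORITHM 1:** Band-limited SRAR with a drift bound.

**Input:** Scans $Y$, an $r^\beta$-accurate guess, a bandwidth $L=r^{-\alpha}$, and a level $\ell\in(0,1)$.

**Output:** A surface $\hat M$ and a bound $\hat t$.

**Step 1:** Let $V$ consist of the functions orthogonal to $\mathcal K(\tilde M)$ in the span of the Laplace eigenfunctions of $\tilde M$ with eigenvalue at most $L^2$. Let $I$ index the scans whose guessed foot points satisfy $|J_{\tilde M}|\ge L^{-5}$.

**Step 2:** Over $\theta\in V$ with $\|\theta\|\le r^{\beta/2}$ and poses with $\operatorname{dist}(g_i',\tilde g_i)\le r^{\beta/4}$, minimize

$$\sum_{i\in I}\sum_j\big(Y_{ij}-f_{\tilde M^\theta,g_i'}(ru_j)\big)^2.\tag{5}$$

Let $\hat\theta$ be the surface part of a minimizer, and set $\hat M=\tilde M^{\hat\theta}$.

**Step 3:** Let $\mathsf J$ be the Jacobian of the residuals at this minimizer. Let $\hat C$ be the $\theta$-block of $\sigma^2(\mathsf J^T\mathsf J)^{-1}$.

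**Step 4:** Let $\hat t$ be the $\ell$-quantile of $\min_{k\in\mathcal K(\tilde M)}\|\varphi-k\|_\infty$ for $\varphi\sim\mathcal N(0,\hat C)$.

---

### 6.2 Uncertainty Quantification

We identify functions on $\tilde M$ and $M$ by normal projection.

**Theorem 2.** *Assume (A1)–(A4). Run Algorithm 1 from an $r^\beta$-accurate guess, with $\alpha>0$ sufficiently small in terms of $\beta$. Then:*

*(i) After a rigid motion, $M_r=\tilde M^\psi$, and $(\hat\theta-\psi)/\delta$ converges in law to $\Phi$ in $C(M)$.*

*(ii) $\Pr\big(d(\hat M,M_r)\le t\delta\big)\to F(t)$ for every $t>0$.*

*(iii) $\Pr\big(d(\hat M,M_r)\le\hat t\,\big)\to\ell$.*

Part (iii) bounds the error over the entire surface, using one run and no ground truth.

### 6.3 Removing the Initial Guess

The quantity $\varepsilon$ is the accuracy with which a single scan measures third derivatives. When it is small, the scans can be located from their signatures.

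**Theorem 3.** *Assume (A1)–(A4) and $\varepsilon=O(r^\gamma)$. Suppose that all $M_r$ belong to a known set $\mathcal C$ of surfaces that is compact in $C^\infty$ and whose members satisfy (G1). Then there is a randomized algorithm, using no initial poses and no overlap graph, that satisfies (ii) and (iii) of Theorem 2.*

## 7 OPTIMALITY

Theorem 2 holds along every sequence of inputs satisfying our assumptions. The next result shows that no algorithm does better along all of them.

**Theorem 4.** *Fix a generic $M$ and a sequence of scanning setups satisfying (A2)–(A4). For every algorithm and all $t,\epsilon_0>0$, there are surfaces $M_r$ and poses satisfying (A1) and (A2), with the same $M$ and $\mu$, such that*

$$\limsup_{r\to0}\Pr\big(d(\hat M,M_r)\le t\delta\big)\le F(t)+\epsilon_0.$$

*This holds even if the algorithm is given $M$, $\mu$ and an $r^\gamma$-accurate initial guess.*

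In this local minimax sense, neither joint pairwise registration nor any other method improves on Algorithm 1 at any quantile of the drift.

## 8 CONCLUSIONS AND FUTURE WORK

For generic surfaces under (A1)–(A4), the optimal drift is distributed as $\sigma r^{-3}n^{-1/2}\|\Phi\|_*$. Band-limited SRAR attains it, and the inverse Hessian measures it.

The results have several limits. They concern smooth surfaces, orthographic scans and independent Gaussian noise. Surfaces with $J\equiv0$, such as surfaces of revolution, are excluded. We do not analyze the surfel discretization of [Huang et al. 2020], give running-time bounds, or report experiments.

Two directions seem promising. One is to find the drift exponent for surfaces with sharp edges or $J\equiv0$. The other is view planning: since $E$ is linear in $\mu$, minimizing $\mathbb E\|\Phi\|^2$ is a convex design problem.

## A PROOFS FOR SECTION 4

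### A.1 Proof of Proposition 1

Work in a principal frame at $p$, so that $f_2=(\kappa_1x_1^2+\kappa_2x_2^2)/2$. Let $c_{ijk}=\partial_i\partial_j\partial_kf(0)$. We have $\omega k_\xi=\langle\xi,(-\nabla f,1)\rangle$. For the three translations and three rotations, this equals, up to sign,

$$1,\quad\partial_1f,\quad\partial_2f,\quad x_1+f\partial_1f,\quad x_2+f\partial_2f,\quad x_2\partial_1f-x_1\partial_2f.\tag{6}$$

Multiplication by $\omega=1+O(|x|^2)$ preserves 1-jets and has determinant one on 2-jets. The first, fourth and fifth functions in (6) have 2-jets $1,x_1,x_2$. Modulo these, the other three have 2-jets $\partial_1f_3$, $\partial_2f_3$ and $(\kappa_1-\kappa_2)x_1x_2$. Their determinant is a nonzero constant times

$$(\kappa_1-\kappa_2)(c_{111}c_{222}-c_{112}c_{122}).\tag{7}$$

Put $v=(c_{111},c_{112})$ and $w=(c_{122},c_{222})$. At $p$ we have $d(\kappa_1+\kappa_2)=v+w$ and $d(\kappa_1\kappa_2)=\kappa_2v+\kappa_1w$, so (7) equals $J$. A change of frame acts on $\mathfrak{se}(3)$ with determinant one. This proves (i).

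For (ii), moving the camera by $\xi$ is the same as moving the surface by $-\xi$. The normal velocity seen by the camera is therefore $\varphi-k_\xi$. The vertical velocity of a graph is $\omega$ times its normal velocity. □

### A.2 Proof of Theorem 1

Choose a smooth $\varphi\ge0$, not identically zero, supported in $\{J\ne0\}$. Suppose $g\in\mathcal V$ and $p(g)\in\operatorname{supp}\varphi$. Proposition 1 and the implicit function theorem give, uniformly for small $t$, a pose $T_tg$ within $Ct$ of $g$ such that $f_{M^{t\varphi},T_tg}$ and $f_{M,g}$ have the same 2-jet at $0$. For all other $g\in\mathcal V$, the same holds with $T_tg=g$.

The difference of these depth maps has $C^3$ norm $O(t)$. Taylor's theorem gives

$$|f_{M^{t\varphi},T_tg}(x)-f_{M,g}(x)|\le Ct|x|^3.$$

Take $g_i'=T_tg_i$. The Kullback–Leibler divergence between the two laws of the data is at most $Cnt^2r^6/\sigma^2=Ct^2/\delta^2$. Since $T_t$ is a fixed map, the chain rule gives the same bound for adaptively chosen views. For small $c$ the divergence is at most $1/8$, so the total variation distance is at most $1/4$.

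The volumes enclosed by $M$ and $M^{t\varphi}$ differ by $t\int\varphi+O(t^2)$. These surfaces have bounded area and reach bounded below. If rigid copies of them are at small Hausdorff distance $h$, one is a normal graph of height $O(h)$ over the other, so their volumes differ by $O(h)$. Hence $d(M,M^{t\varphi})\ge c't$.

The events $d(\hat M,M)<c't/2$ and $d(\hat M,M^{t\varphi})<c't/2$ are disjoint. The two failure probabilities therefore sum to at least $3/4$. □

## B PROOFS FOR SECTION 5

### B.1 Proof of Proposition 2

We use the jet and multijet transversality theorems [Golubitsky and Guillemin 1973]. For a residual set of embeddings, the jets at one point, and at pairs of distinct points, are transverse to any given finite family of submanifolds. In particular, they avoid semialgebraic conditions of codimension greater than two at one point, or greater than four at two points. The coefficients $f_2,f_3,f_4$ can be varied freely, so it suffices to count codimensions in them.

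*(G1).* Consider the jets at which $J$ and its gradient in $(f_2,f_3)$ both vanish. If $\kappa_1\ne\kappa_2$, then (7) forces $f_3=0$, which has codimension four. If $\kappa_1=\kappa_2$, which has codimension two, the second factor of (7) must also vanish. These jets are therefore avoided. Transversality to the remaining part of $\{J=0\}$ is (G1).

*(G2).* By (6), a motion $\xi$ with $j^1k_\xi(p)=0$ is determined by a tangential velocity $v\in\mathbb R^2$ and an angular velocity about the normal. Up to scale, these motions form a projective plane.

If $v\neq0$, the quadratic term of $\omega k_\xi$ is $-\partial_vf_3$ plus terms in $f_2$. Its cubic term is $-\partial_vf_4$ plus terms in $f_2,f_3$. The map $\partial_v$ is onto in each degree, and cubes have codimension two among cubics. Failure of (G2) thus imposes $3+2$ conditions for each $\xi$. The union over the projective plane has codimension at least three.

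If $v=0$, the quadratic term vanishes only at umbilics. The cubic term is $(x_2\partial_1-x_1\partial_2)f_3$, and this operator is invertible on cubics. The codimension is $2+2$.

*(G3).* Equal signatures at distinct points, up to a rotation, impose $7-1=6$ conditions. At a single point, suppose a nontrivial rotation fixes the signature. Then the angular frequency-1 part of $f_3$ vanishes. So does either the frequency-2 part of $f_2$ or the frequency-3 part of $f_3$. This has codimension four. □

### B.2 Proof of Proposition 3

By (G1), $Z$ is a finite union of circles. For small $t_0$, the set $\{|J|\le t_0\}$ has coordinates $(s,t)$ with $s\in Z$ and $t=J$. Write $\xi=\xi_\varphi$.

*(i).* Differentiate $j^2\varphi=A\xi$ covariantly along a vector $v$. In the value and gradient components, the terms without derivatives of $\xi$ cancel. This leaves

$$A\,\partial_v\xi=\big(0,0,P\varphi(v,\cdot,\cdot)\big).$$

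Multiplying by the adjugate of $A$ gives

$$|J|\,|d\xi|\le C|P\varphi|.\tag{8}$$

Let $\chi(t)$ equal one for $|t|\le t_0/2$ and vanish near $\pm t_0$. For $w=\chi\xi$ and $\eta>0$, integration by parts gives

$$\int_\eta^{t_0}|w|^2dt=-2\int_\eta^{t_0}(t-\eta)\,w\cdot\partial_tw\,dt,$$

and hence $\int_\eta^{t_0}|w|^2\le4\int_\eta^{t_0}t^2|\partial_tw|^2$. The same holds for negative $t$. Where $|J|\ge t_0/2$, we have $|\xi|\le C|j^2\varphi|$. Together with (8), this yields

$$\int_{|J|>\eta}|\xi|^2\le C\big(E_\eta(\varphi)+\|\varphi\|_{H^2}^2\big).\tag{9}$$

Since $|\nabla^3\varphi-P\varphi|\le C|\xi|$, inequality (4) follows. Monotone convergence gives the case $\eta=0$.

*(ii).* By (9), a function $\varphi\in H^3$ lies in $\mathcal D$ exactly when $\xi\in L^2$. Near $Z$ we have $\xi=y/(ct)$, where $y=\operatorname{adj}(A)j^2\varphi\in H^1$.

If $y/t\in L^2$, then $h^{-1}\int_0^h\|y(\cdot,t)\|^2dt\to0$ as $h\to0$, so $y$ has zero trace on $Z$. Conversely, if the trace is zero, Hardy's inequality gives $\|y/t\|\le C\|y\|_{H^1}$. Hence $\mathcal D=\{\varphi:y|_Z=0\}$ is closed, and $E\le C\|\cdot\|_{H^3}^2$ on it. If $\varphi\in\mathcal D$ is smooth, then $y/t$ is smooth.

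It remains to prove density. On $Z$ the matrix $A$ has rank five, because $d(\det A)\ne0$. Thus $y|_Z=0$ is equivalent to $\mathcal L\varphi=0$, where $\mathcal L\varphi$ is the class of $j^2\varphi|_Z$ in the line bundle $\operatorname{coker}A$. Locally,

$$\mathcal L=c_0\partial_s^2+c_1\partial_s\partial_t+c_2\partial_t^2+\text{lower-order terms}.$$

The coefficients $c_0,c_1,c_2$ never vanish together. Otherwise $\mathcal L$ would be a nonzero functional of the 1-jet that annihilates $\mathcal K$, contradicting Proposition 1.

Put $\Lambda=(1-\partial_s^2)^{1/2}$ and

$$\operatorname{tr}\varphi=\big(\Lambda^2\varphi|_Z,\ \Lambda\partial_t\varphi|_Z,\ \partial_t^2\varphi|_Z\big).$$

By the trace theorem, $\operatorname{tr}:H^3(M)\to H^{1/2}(Z)^3$ is bounded and has a bounded right inverse $\operatorname{Ext}$ that preserves smoothness. We can write $\mathcal L=\mathsf T\operatorname{tr}$, where $\mathsf T$ is a pseudodifferential operator of order zero with nonvanishing principal symbol $(-c_0,\pm ic_1,c_2)$.

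Therefore $\mathsf T\mathsf T^*$ is elliptic and self-adjoint. Such an operator has closed range, and its generalized inverse is again pseudodifferential of order zero [Shubin 2001]. It follows that

$$\varphi\mapsto\varphi-\operatorname{Ext}\,\mathsf T^*(\mathsf T\mathsf T^*)^{+}\mathcal L\varphi$$

is a bounded projection of $H^3$ onto $\mathcal D$ that preserves smoothness. Applying it to smooth approximations proves density.

*(iii).* Suppose $\varphi\in H^3$ and $E(\varphi)=0$. By (8), $\xi$ is constant on each component of $M\setminus Z$. Let $\xi^\pm$ be its values on the two sides of a circle of $Z$. Since $j^2\varphi\in H^1$ has the same trace from both sides, $k_{\xi^+-\xi^-}$ has zero 2-jet along the circle. It is therefore $t^3$ times a smooth function, and (G2) gives $\xi^+=\xi^-$. As $M$ is connected, $\varphi\in\mathcal K$.

If the lower bound in (iii) failed, there would be $\varphi_l\in\mathcal D_0$ with $\|\varphi_l\|_{H^3}=1$ and $E(\varphi_l)\to0$. Every weak limit has zero energy and is orthogonal to $\mathcal K$, so it is zero. Rellich's theorem gives $\varphi_l\to0$ in $H^2$, contradicting (4). □

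### B.3 Proof of Corollary 1

Suppose a centered Gaussian field has a precision form that dominates $c\|\cdot\|_{H^3}^2$. By Weyl's law, its $k$-th Laplace coefficient has variance $O(k^{-3})$. Hence

$$\mathbb E\|\cdot\|^2_{H^{3/2}}\le C\sum_kk^{-3/2}<\infty.\tag{10}$$

The series for $\Phi$ thus converges almost surely in $H^{3/2}$, which embeds compactly in $C(M)$.

Gaussian measures are log-concave and give positive mass to centered balls [Bogachev 1998]. So $F$ is positive and log-concave on $(0,\infty)$, hence continuous there. Also $F(0)=0$, since $\Phi\perp\mathcal K$ and $\Phi\neq0$ almost surely.

Finally, $\mathcal D_0$ lies in $H^3(M)$ and contains a subspace of codimension at most six of $H_0^3(U)$, for a disc $U$ away from $Z$. By the min-max principle, the $k$-th eigenvalue of $E$ is of order $k^3$. □

## C PROOFS FOR SECTION 6

### C.1 Notation and Reductions

We write $X\prec Y$ if $|X|\le CL^{C'}Y$, where the exponent $C'$ is an absolute constant. For random $X$, the bound holds with probability tending to one. Bounds are uniform in $i$. Only finitely many exponents occur, so we can choose $\alpha$ such that every factor $L^{C'}$ is at most $r^{-\beta/100}$. Note that $\dim V\prec1$, $\log(1/r)\prec1$, and $\|\varphi\|_{C^k}\prec\|\varphi\|$ on $V$ for each fixed $k$. Put $\eta=L^{-5}$.

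From (A4) and $\varepsilon=\delta\sqrt N$, we have

$$\delta+r\varepsilon=O(r^\gamma),\qquad r^2\varepsilon=O(r^{\gamma/2}\delta),\qquad r^2\varepsilon^2=O(r^\gamma\delta).\tag{11}$$

*Fixing the rigid motion.* The map $\xi\mapsto k_\xi$ is injective, since $J\not\equiv0$. By the implicit function theorem, we can move $M_r$ and its poses by one rigid motion of size $O(r^\beta)$ so that $M_r=\tilde M^\psi$ with $\psi\perp\mathcal K(\tilde M)$. Here $\psi=O(r^\beta)$ in every $C^k$. The data are unchanged.

*Truncation.* Consider any function that is bounded in every $C^k$ and orthogonal to $\mathcal K(\tilde M)$. Spectral truncation changes it, and each normalized rigid mode, by $O(L^{-l})$ in $C^k$, for all $k,l$. Its projection onto $V$ is its truncation minus the component along the truncated rigid modes. That projection therefore differs from the function by $O(r^l)$ in $C^k$, for all $k,l$.

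Let $\theta^*$ be the projection of $\psi$ onto $V$. Replacing $\psi$ by $\theta^*$ changes the law of the data by $O(r^l\sqrt n/\sigma)=O(r^{l-3}/\delta)$ in total variation. This tends to zero for large $l$, by (A4). We may therefore assume $\psi=\theta^*$.

*Scan coordinates.* Let $\langle v,w\rangle_m=m^{-1}\sum_jv(u_j)w(u_j)$. Let $\Pi_m^\perp$ subtract the least-squares fit of degree at most two in this inner product. Decompose a depth map as

$$f(ru)=q_a(ru)+r^3b(u),\qquad b=\Pi_m^\perp b,$$

where $q_a$ is the quadratic polynomial with coefficient vector $a\in\mathbb R^6$. Both $a$ and $b$ are linear in $f$. By (A3) and Taylor's theorem,

$$a=(\text{Taylor coefficients of degree}\le2)+O(r\|f\|_{C^6}),\qquad b=\Pi_m^\perp f_3+O(r\|f\|_{C^6}).\tag{12}$$

The second estimate holds in $C^2$ of the unit disc. By linearity, (12) also applies to derivatives of $f$ with respect to parameters. Write $a(\theta,g)$ and $b(\theta,g)$ for the coordinates of $f_{\tilde M^\theta,g}$, and $a_i^*,b_i^*$ for their true values.

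*Noise.* The data decompose in the same way, as $\hat a_i=a_i^*+w_i$ and $\hat b_i=b_i^*+e_i$. All the $w_i$ and $e_i$ are independent centered Gaussians. The coordinates of $w_i$ have standard deviation $O(r\varepsilon)$. For $v=\Pi_m^\perp v$,

$$\langle e_i,v\rangle_m=\varepsilon\,m^{-1/2}\sum_jz_{ij}v(u_j).$$

Point evaluations are uniformly bounded on $H^2$ of the disc. So the right side defines a Gaussian vector in the dual of $H^2$, with second moment $O(\varepsilon^2)$. Gaussian concentration and a union bound give

$$|w_i|\prec r\varepsilon,\qquad\langle e_i,v\rangle_m\prec\varepsilon\|v\|_{C^2}\quad\text{simultaneously for all such }v.\tag{13}$$

### C.2 Key Lemmas

**Lemma 1.** *If $\theta,\psi\to0$ in $C^2$, then $d(\tilde M^\theta,\tilde M^\psi)=\|\theta-\psi\|_*+o(\|\theta-\psi\|_\infty)$.*

*Proof.* The height above $\tilde M^\psi$, measured along the normals of $\tilde M$, has gradient of norm $1+o(1)$ on any shrinking neighborhood of $\tilde M$. So the Hausdorff distance between two graphs that tend to zero in $C^1$ is $1+o(1)$ times the uniform distance between their height functions.

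The minimizing motions accumulate only at symmetries of $M$. By (G3), they tend to the identity. For $\xi\to0$, the surface $\exp(\xi)\tilde M^\theta$ is the graph of $\theta+k_\xi+o(|\xi|)$. Since $\|k_\xi\|_\infty\ge c|\xi|$, only $|\xi|=O(\|\theta-\psi\|_\infty)$ can be optimal. Minimizing over such $\xi$ proves the claim. □

**Lemma 2.** *Let $i\in I$ and $\tilde a_i=a(0,\tilde g_i)$. For $\|\theta\|\le r^{\beta/2}$ and $|a-\tilde a_i|\le r^{\beta/5}$, there is a pose $G_i(\theta,a)$ with $a(\theta,G_i(\theta,a))=a$. Every feasible pose in (5) has this form, and $G_i(\theta,a)$ is feasible whenever $|a-\tilde a_i|\le r^{\beta/3}$.*

*The $C^2$-valued map $b_i(\theta,a)=b(\theta,G_i(\theta,a))$ has derivatives $\prec1$ up to order three. The operator $D_i=\partial_\theta b_i(\theta^*,a_i^*)$ satisfies*

$$\big|D_i\varphi-\Pi_m^\perp B_{g_i}P\varphi\big|_m\prec r^\beta\|\varphi\|,\qquad\varphi\in V.\tag{14}$$

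*Proof.* The derivatives of $a(\theta,g)$ and $b(\theta,g)$ up to order three are $\prec1$. By Proposition 1 and (12), $|\det\partial_ga|\ge c\eta-O(r)$ at $(0,\tilde g_i)$, so the inverse matrix is $\prec1$. The inverse function theorem then applies on balls of radius $cL^{-C'}$, which exceeds $r^{\beta/5}$, and the inverse map has derivatives $\prec1$. The feasibility claims follow from the Lipschitz bounds on $a$ and $G_i$.

The vector $D_i\varphi$ is the derivative of $b$ when the surface moves along $\varphi$ and the pose moves so that $a$ stays fixed. Replace $M_r$ by $M$ and drop the remainders in (12). This changes the linear system for the pose velocity, and its solution, by $\prec r^\beta\|\varphi\|$. By (2), the modified system has solution $\xi_\varphi(p(g_i))$, and the resulting derivative of $b$ is $\Pi_m^\perp B_{g_i}P\varphi$. □

Define $Q=N^{-1}\sum_{i\in I}D_i^*D_i$ on $V$, and write $Q(\varphi)=\langle Q\varphi,\varphi\rangle$.

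**Lemma 3.** *For small $r$, we have $Q(\varphi)\ge c\|\varphi\|_{H^3}^2$ on $V$. Moreover, $\mathcal N(0,Q^{-1})$ converges weakly in $C(M)$ to the law of $\Phi$.*

*Proof.* The set $I$ contains every scan with $|J(p(g_i))|\ge2\eta$ and none with $|J(p(g_i))|\le\eta/2$. Bound its indicator above and below by cutoffs with Lipschitz constant $O(1/\eta)$. Multiplied by either cutoff, the integrand of (3) has Lipschitz constant $\prec\|\varphi\|^2$. Then (14), (A2) and (A3) give, uniformly on $V$,

$$(1-o(1))E_{3\eta}(\varphi)-o(1)\|\varphi\|^2\le Q(\varphi)\le(1+o(1))E_{\eta/3}(\varphi)+o(1)\|\varphi\|^2.\tag{15}$$

We draw two consequences.

(a) Suppose $\varphi_r\in V$ converges weakly in $H^3$ to $\varphi$. Then $\varphi\perp\mathcal K$ and $E(\varphi)\le\liminf Q(\varphi_r)$. To see this, use the weak lower semicontinuity of $E_{\eta_0}$ for fixed $\eta_0>0$, and let $\eta_0\to0$.

(b) Suppose $\varphi\in\mathcal D_0$ is smooth. Its component in $\mathcal K(\tilde M)$ is $O(r^\beta)$. By Section C.1, its projection $\varphi_r$ onto $V$ is within $O(r^\beta)$ of $\varphi$ in $C^3$. The coefficients of $P$ are $O(1/\eta)$ on $\{|J|>\eta/3\}$, so $\limsup Q(\varphi_r)\le E(\varphi)$.

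The omitted strip is too thin to matter for functions in $V$:

$$\int_{|J|\le3\eta}|\nabla^3\varphi|^2\le C\eta\|\varphi\|_{H^5}^2\le C\eta L^4\|\varphi\|_{H^3}^2=CL^{-1}\|\varphi\|_{H^3}^2.$$

With (4) and (15), this gives

$$\|\varphi\|_{H^3}^2\le C\big(Q(\varphi)+\|\varphi\|_{H^2}^2\big).$$

Suppose $\|\varphi_r\|_{H^3}=1$ and $Q(\varphi_r)\to0$ along a subsequence. By (a) and Proposition 3(iii), every weak limit is zero. So $\varphi_r\to0$ in $H^2$, contradicting the last inequality. This proves the first claim, and (10) then gives tightness.

For smooth $h$, the variance of $\langle h,\cdot\rangle$ under $\mathcal N(0,Q^{-1})$ is

$$\max_{\varphi\in V}\big(2\langle h,\varphi\rangle-Q(\varphi)\big).$$

The maximizers are bounded in $H^3$. By (a), the upper limit of this variance is at most $\max_{\mathcal D_0}(2\langle h,\varphi\rangle-E(\varphi))=\operatorname{Var}\langle h,\Phi\rangle$. Smooth functions are dense in $\mathcal D_0$ by Proposition 3(ii), so (b) gives the matching lower limit. These variances identify the limit law. □

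**Lemma 4.** *Let $\zeta=N^{-1}\sum_{i\in I}D_i^*e_i$. Then $\|\hat\theta-\theta^*-Q^{-1}\zeta\|\prec r^{\beta/2}\delta$.*

*Proof.* In the coordinates of Lemma 2, objective (5) is $mr^6$ times

$$\sum_{i\in I}\Big(r^{-6}\big|q_{\hat a_i-a_i}(r\,\cdot)\big|_m^2+\big|\hat b_i-b_i(\theta,a_i)\big|_m^2\Big).\tag{16}$$

The first summand is at least $cr^{-2}|a_i-\hat a_i|^2$. Let $(\hat\theta,(a_i))$ be the minimizer, and put $\rho=\|\hat\theta-\theta^*\|\le2r^{\beta/2}$.

*Step 1: the poses.* Since $|\hat a_i-\tilde a_i|\prec r^\beta$, replacing $a_i$ by $\hat a_i$ is feasible. Minimality gives

$$cr^{-2}|a_i-\hat a_i|^2\le2\big\langle\hat b_i-b_i(\hat\theta,\hat a_i),\ b_i(\hat\theta,a_i)-b_i(\hat\theta,\hat a_i)\big\rangle_m.$$

The first factor is $e_i$ plus a term $\prec\rho+r\varepsilon$. By (13), the right side is $\prec(\varepsilon+\rho)|a_i-\hat a_i|$. Therefore

$$|a_i-\hat a_i|\prec r^2(\varepsilon+\rho).\tag{17}$$

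In particular, $|a_i-\tilde a_i|\le r^{\beta/3}$. We may thus vary $\theta$ over its whole ball while keeping the $a_i$ fixed.

*Step 2: the score.* The $\theta$-gradient of (16) is $-2NU$, where

$$U=N^{-1}\sum_{i\in I}\partial_\theta b_i(\hat\theta,a_i)^*\big(e_i+b_i(\theta^*,a_i^*)-b_i(\hat\theta,a_i)\big).$$

We claim that

$$\|U-\zeta+Q(\hat\theta-\theta^*)\|\prec r^{\beta/2}(\rho+\delta).\tag{18}$$

First consider the terms containing $e_i$. We move the argument of $\partial_\theta b_i$ to its true value in three stages.

1. Replacing $a_i$ by $\hat a_i$ costs $\prec r^2\varepsilon(\varepsilon+\rho)$, by (13) and (17).

2. Replacing $\hat\theta$ by $\theta^*$ costs at most $\rho\sup_\theta\|\mathcal M(\theta)\|$, where $\mathcal M(\theta)=N^{-1}\sum_i\langle e_i,\partial_\theta^2b_i(\theta,\hat a_i)\rangle_m$. Condition on the $w_i$. For fixed $\theta$, each entry of $\mathcal M(\theta)$ is a centered Gaussian with standard deviation $\prec\delta$. The ball has an $r^2$-net whose cardinality has logarithm $\prec1$, so $\|\mathcal M\|\prec\delta$ on the net. By (13), $\mathcal M$ has Lipschitz constant $\prec\varepsilon$, and $r^2\varepsilon=O(\delta)$. The cost is therefore $\prec\delta\rho$.

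3. Replacing $\hat a_i$ by $a_i^*$ changes the sum by a vector that is a centered Gaussian given the $w_i$. Its norm is $\prec r\varepsilon\delta$.

By Taylor's theorem, the remaining terms of $U$ equal

$$-Q(\hat\theta-\theta^*)-N^{-1}\sum_iD_i^*\,\partial_ab_i(\theta^*,a_i^*)\big(w_i+(a_i-\hat a_i)\big),$$

up to an error $\prec\rho^2+r^2\varepsilon^2$. The coefficients in this sum are independent of the noise. So the $w_i$ contribute $\prec r\varepsilon/\sqrt N=r\delta$. By (17), the differences $a_i-\hat a_i$ contribute $\prec r^2(\varepsilon+\rho)$. By (11), each error above is $\prec r^{\beta/2}(\rho+\delta)$, which proves (18).

*Step 3: conclusion.* Minimality over a convex ball containing $\theta^*$ gives $\langle U,\hat\theta-\theta^*\rangle\ge0$. Also $\zeta\sim\mathcal N(0,\delta^2Q)$, so $\|\zeta\|\prec\delta$. Lemma 3 and (18) now give $\rho\prec\delta$. Hence $\hat\theta$ is interior and $U=0$. A second application of (18) finishes the proof. □

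### C.3 Proof of Theorem 2

The vector $Q^{-1}\zeta/\delta$ has law $\mathcal N(0,Q^{-1})$. The remainder in Lemma 4 lies in $V$, so it is $o(\delta)$ in the uniform norm. Lemma 3 gives (i). Lemma 1 and the continuity of $F$ give (ii).

For (iii), $\hat C^{-1}$ is the Schur complement obtained by eliminating the poses, so it does not depend on their parameterization. By (16),

$$\delta^2\langle\hat C^{-1}\varphi,\varphi\rangle=N^{-1}\sum_{i\in I}\min_{v\in\mathbb R^6}\Big(r^{-6}|q_v(r\,\cdot)|_m^2+|\partial_\theta b_i\,\varphi+\partial_ab_i\,v|_m^2\Big),$$

with derivatives taken at $(\hat\theta,a_i)$. The first summand is at least $cr^{-2}|v|^2$. Each minimum therefore differs from $|\partial_\theta b_i\,\varphi|_m^2$ by $\prec r^2\|\varphi\|^2$.

The point $(\hat\theta,a_i)$ is within $\prec r^\gamma$ of $(\theta^*,a_i^*)$. Hence $\|\delta^2\hat C^{-1}-Q\|\prec r^\gamma$. Since $Q\ge c$ and $\dim V\prec1$, the total variation distance between $\mathcal N(0,\hat C/\delta^2)$ and $\mathcal N(0,Q^{-1})$ tends to zero in probability.

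By Lemma 3, the distribution function used in Step 4, rescaled by $\delta$, converges to $F$ in probability. The convergence is uniform because $F$ is continuous. Thus $F(\hat t/\delta)\to\ell$ in probability. By (ii), $F(d(\hat M,M_r)/\delta)$ converges in law to the uniform distribution on $[0,1]$. This proves (iii). □

### C.4 Proof of Theorem 3

*Splitting the noise.* We use a standard randomization [Rasines and Young 2023]. Let $z'$ be fresh standard Gaussian noise, and let $\lambda=\log(1/r)$. Then

$$Y'=Y+\sigma\lambda z',\qquad Y''=Y-\sigma z'/\lambda$$

are independent. Their noise levels are $O(\sigma\lambda)$ and $(1+o(1))\sigma$.

We construct from $Y'$ a guess that is $r^{\gamma/32}$-accurate, with deterministic constants, with probability tending to one. Theorem 2 holds along every sequence of such guesses. It can therefore be applied to $Y''$ conditionally on $Y'$.

*The guess.* Fit a cubic to each scan of $Y'$. With probability tending to one, this recovers the 3-jets of all depth maps within $O(r+\varepsilon\lambda^2)$. Put $\tau=r^{\gamma/4}$. Choose $\tilde M\in\mathcal C$ and views $\tilde g_i$ such that:

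- each 3-jet is at distance less than $\tau$ from its estimate;
- every point of $\tilde M$ is at distance less than $\tau$ from a foot point.

The truth satisfies both conditions. For the second, a ball of radius $h$ without foot points forces a Wasserstein distance of at least $ch^3$, so $h=O(r^{\gamma/3})$. The conditions are open, so a measurable choice can be made from a countable dense list.

*Matching signatures.* Let $\mathbb F,\tilde{\mathbb F}\subset SE(3)$ be the manifolds of frames of $M$ and $\tilde M$, with signature maps $S$ and $\tilde S$. By (2), a tangent vector $\xi$ annihilated by $dS$ has $j^3k_\xi=0$. So $S$ is an immersion by (G2), and an embedding by (G3).

The 3-jet of a depth map smoothly determines a frame at the foot point, in camera coordinates, together with its signature. We thus obtain frames $h_i\in\mathbb F$ and $\tilde h_i\in\tilde{\mathbb F}$ with

$$\tilde S(\tilde h_i)=S(h_i)+O(\tau),\qquad\tilde g_i^{-1}\tilde h_i=g_i^{-1}h_i+O(\tau).\tag{19}$$

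Signatures are equivariant under rotations about the normal, and the foot points are $\tau$-dense. So all of $\tilde S(\tilde{\mathbb F})$ lies within $O(\tau)$ of $S(\mathbb F)$.

Define $T:\tilde{\mathbb F}\to\mathbb F$ by applying $\tilde S$, then the nearest-point projection onto $S(\mathbb F)$, then $S^{-1}$. By compactness of $\mathcal C$, the map $T$ is bounded in every $C^k$. We have $T(\tilde h_i)=h_i+O(\tau)$. Also, $S\circ T-\tilde S$ is $O(\tau)$ in $C^0$, and hence $O(\tau^{1/2})$ in $C^1$ by interpolation.

*The map $T$ is almost rigid.* Let $X_1,X_2$ be the vector fields on $\mathbb F$ that parallel transport a frame along its two tangent vectors. Let $X_3$ rotate it about the normal. Define $\tilde X_j$ in the same way on $\tilde{\mathbb F}$.

The derivatives $X_jf_2$ are $\partial_1f_3$, $\partial_2f_3$ and $\pm(x_2\partial_1-x_1\partial_2)f_2$. They are universal functions of the signature. By Section A.1, their determinant is a nonzero constant times $J$.

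Write $dT(\tilde X_j)=X_j+\sum_l\Delta_{jl}X_l$. Differentiating the $f_2$-component of $S\circ T-\tilde S$ gives

$$\sum_l\Delta_{jl}\,(X_lf_2)\circ T=O(\tau^{1/2}).$$

Since $J\circ T=J_{\tilde M}+O(\tau)$ and $\Delta$ is bounded, we get $|J_{\tilde M}|\,|\Delta|=O(\tau^{1/2})$. By (G1) and compactness of $\mathcal C$, every frame is within $O(\tau^{1/4})$ of one with $|J_{\tilde M}|\ge\tau^{1/4}$. As $\Delta$ is uniformly Lipschitz, $\Delta=O(\tau^{1/4})$ everywhere.

The Maurer–Cartan form $h^{-1}dh$, evaluated on $X_j$, is a universal function of $f_2$. Consequently,

$$d\big(T(h)h^{-1}\big)=T\,\big(T^{-1}dT-h^{-1}dh\big)\,h^{-1}=O(\tau^{1/4}).$$

The manifold $\tilde{\mathbb F}$ is connected and has bounded diameter. Hence $T(h)=g_0h+O(\tau^{1/4})$ for a single $g_0\in SE(3)$. By (19), $g_0\tilde g_i=g_i+O(\tau^{1/4})$.

The points and normals of $g_0\tilde M$ are close to those of $M$, so normal projection onto $M$ is a covering map. It has one sheet, because the reach is bounded below on $\mathcal C$. The height function is $O(\tau^{1/4})$ in $C^0$ and bounded in every $C^k$. By interpolation, it is $O(\tau^{1/8})=O(r^{\gamma/32})$ in every $C^k$. □

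## D PROOFS FOR SECTION 7

### D.1 Proof of Theorem 4

Let $W\subset\mathcal D_0$ be a finite-dimensional space of smooth functions, and let $R>0$. Let $\Gamma$ be a large constant, chosen after $W$ and $R$.

*A family of inputs.* Translate each camera whose foot point satisfies $|J|<\Gamma r^\gamma$ by $O(\Gamma r^\gamma)$ along $\nabla J$. By (G1), we can arrange that $|J(p(g_i))|\ge\Gamma r^\gamma$ for every $i$. Condition (A2) is preserved.

For $\varphi\in W$ with $\|\varphi\|\le R$, consider the surface $M^{\delta\varphi}$ and the poses $\exp(\delta\xi_\varphi(p(g_i)))g_i$. The field $\xi_\varphi$ is bounded, by Proposition 3(ii). By (2) and (12), the coordinates of scan $i$ change by

$$\Delta a=O(\delta r^\gamma),\qquad\Delta b=\delta\,\Pi_m^\perp B_{g_i}P\varphi+O(\delta r^\gamma).$$

At these poses, $\|(\partial_ga)^{-1}\|\le C/(\Gamma r^\gamma)$, and the second derivatives of $a$ are bounded. The product $\|(\partial_ga)^{-1}\|^2|\Delta a|$ is $O(\Gamma^{-2})$. For large $\Gamma$, the contraction mapping theorem therefore gives a further pose correction, of size $O(\delta/\Gamma)$, that makes $\Delta a=0$ exactly.

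After this correction, the mean of $Y_{ij}$ differs from its value at $\varphi=0$ by

$$\delta r^3\Big(\Pi_m^\perp B_{g_i}P\varphi(u_j)+O(\Gamma^{-1})+o(1)\Big).\tag{20}$$

All these inputs satisfy (A1) and (A2), and $(M,(g_i))$ is an $r^\gamma$-accurate guess for each of them.

Since $n\delta^2r^6=\sigma^2$, dropping the error terms in (20) changes each law by $O(\Gamma^{-1})+o(1)$ in total variation. What remains is a linear Gaussian model on $W$ with information form

$$Q_r(\varphi)=N^{-1}\sum_i\big|\Pi_m^\perp B_{g_i}P\varphi\big|_m^2.$$

Because $P\varphi$ is smooth, $Q_r\to E$ on $W$.

*A Bayesian bound.* In the linear model, give $\varphi$ the prior $\mathcal N(0,\lambda Q_r^{-1})$, where $\lambda>0$ is fixed. The posterior is a translate of

$$\mathsf G=\mathcal N\big(0,(1+1/\lambda)^{-1}Q_r^{-1}\big).$$

For any output $\hat M$, let

$$\Omega=\{\varphi\in W:\|\varphi\|\le R,\ d(\hat M,M^{\delta\varphi})\le t\delta\}.$$

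By the triangle inequality and Lemma 1, $\Omega$ has $\|\cdot\|_*$-diameter at most $2t+o(1)$, uniformly in $\hat M$. The measure $\mathsf G$ is log-concave and symmetric. For every translate $\Omega'$ of $\Omega$, it follows that

$$\mathsf G(\Omega')=\sqrt{\mathsf G(\Omega')\,\mathsf G(-\Omega')}\le\mathsf G\Big(\frac{\Omega'-\Omega'}2\Big)\le\mathsf G\big(\|\varphi\|_*\le t+o(1)\big).$$

Let $\Phi_W$ be the centered Gaussian on $W$ with precision $E$. Averaging over the data and returning to the original model, we obtain

$$\limsup_{r\to0}\ \inf_{\|\varphi\|\le R}\Pr\nolimits_\varphi\big(d(\hat M,M^{\delta\varphi})\le t\delta\big)\le\frac{\Pr\big(\|\Phi_W\|_*\le t\sqrt{1+1/\lambda}\big)}{\Pr\big(\sqrt\lambda\,\|\Phi_W\|\le R\big)}+O(\Gamma^{-1}).$$

By Proposition 3(ii), the basis in Definition 2 can be chosen smooth. Let $W$ be the span of its first elements. Then $\Phi_W\to\Phi$ in $C(M)$ as $W$ grows.

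Since $F$ is continuous, we can choose $\lambda$ and $W$, then $R$, then $\Gamma$, so that the right side is less than $F(t)+\epsilon_0$. For each $r$, choose a $\varphi$ that attains the infimum up to $o(1)$, and take $M_r=M^{\delta\varphi}$ with its corrected poses. □
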